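# Bias-Only Tuning of Frozen Post-Norm Transformers Is Universal at Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-only fine-tuning adapts a transformer without changing its internal weight matrices. We determine its expressive power for the post-norm architecture used by BERT. Fix any weights that satisfy three rank conditions. By tuning the biases, one start token and a linear readout, $18S$ blocks can simulate any network of $S$ affine, squaring and averaging neurons of up to about half their width. This depth does not depend on the weights, the accuracy or the context length, and it is optimal up to a constant factor. It follows that bias tuning is universal for continuous in-context maps. It also follows that a sufficiently deep model with $L$ blocks of width $d$ memorizes $\Theta(dL)$ real labels.

## 1 Introduction

Pretrained transformers respond strongly to additive changes. BitFit (Ben Zaken et al., 2022) trains only the biases and the classifier of BERT and is often competitive with full fine-tuning. Steering vectors (Turner et al., 2023) change a model's behavior by adding a constant to its activations. Yet a bias is the same for every token and every input. It has remained open whether biases can make a given transformer compute arbitrary functions, and how many of them this would take.

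We study the post-norm architecture of Vaswani et al. (2017). Write $\nu(y)=y/\|y\|$. An input is a sequence of at most $n$ tokens $\xi_i$ from a bounded set $\Omega\subset\mathbb R^p$. It is embedded as $x_i^0=\nu(E\xi_i+b_0)\in\mathbb S^{d-1}$, with $E$ injective, and preceded by a start token $x_0^0\in\mathbb S^{d-1}$. Block $\ell=1,\dots,L$ computes

$$
\mathrm{Att}_\ell(x)_i=x_i+\sum_h\sum_j\frac{e^{\langle Q_hx_i+q_h,\,K_hx_j\rangle}}{Z_{i,h}}V_hx_j,\qquad
x_i^\ell=\nu\Big(G_\ell\big(\nu(\Gamma_\ell\,\mathrm{Att}_\ell(x^{\ell-1})_i+b'_\ell)\big)+b_\ell\Big). \tag{PN}
$$

Here $h$ runs over the heads of the block and $Z_{i,h}$ is the softmax normalizer. The index $j$ runs over the positions visible from $i$: either all positions, or $0,\dots,i$ under a causal mask. The continuous map $G_\ell:\mathbb R^d\to\mathbb R^d$ is the feed-forward sublayer with its skip connection. The normalization gains are absorbed into $\Gamma_\ell$, $G_\ell$ and the head matrices. LayerNorm on $\mathbb R^{d+1}$ takes this form on the hyperplane of centered vectors. The prediction at position $i$ is $Ux_i^L\in\mathbb R^k$.

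The **tunable parameters** are the biases $b_\ell,b'_\ell,q_h$, the start token and the readout $U$. Everything else is frozen, and we assume the following of each block.

* **(A1)** $\Gamma_\ell$ is invertible, and $G_\ell$ is $C^1$ with invertible Jacobian near at least one point of $\mathbb S^{d-1}$.
* **(A2)** Every key matrix has rank at least $2$.
* **(A3)** Some head has a value matrix $V^*_\ell$ with $3\le\operatorname{rank}V^*_\ell\le d/2$ and $I+V^*_\ell$ invertible.

These conditions can be checked on a trained model. For the usual blocks with at least three heads of dimension at least three, they fail only on a null set of weights. Weights may be shared between blocks. We call the blocks *standard* if they use ReLU, GELU or SiLU, possibly gated, and the query biases of each block have at most $2d$ entries in total.

Two earlier works are closest to ours. Williams et al. (2025) prove that learning the biases of a random one-hidden-layer network is universal. Their proof needs enormous width, and they list the true scaling of bias learning as an open question. Giannou et al. (2023) reconstruct ReLU networks by tuning the normalization parameters of a random network, and their construction relies on the multiplicative gains. Both works draw the frozen weights at random, and neither includes attention.

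Results for frozen transformers tune other parameters. Zeng and Lee (2024) make low-rank changes to the weight matrices, and Petrov et al. (2024) tune a long prefix for specially constructed weights. Liu et al. (2026) simulate softmax transformers exactly by tuning the embedding matrix. With several heads their width is exponential in the target depth, and their argument does not extend to layer normalization. *We ask what the biases can achieve when the weights are given and may have any structure.*

Our targets are **polynomial networks** with widths $w_0=p,w_1,\dots,w_D$. Layer $j$ applies an affine map $\mathbb R^{w_{j-1}}\to\mathbb R^{w_j}$ to each token and then does one of two things:

* it squares a chosen set of coordinates, or
* it replaces the first coordinate by its mean over the visible input positions.

A final affine map gives outputs $f_i(\xi)\in\mathbb R^k$. The *width* is $\max_jw_j$ and the *size* is $S=\sum_jw_j$.

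**Theorem 1.1.** *Fix any weights satisfying (A1)–(A3). Let $f$ be a polynomial network of size $S$ and width at most $d/2-1$, and suppose $L\ge18S$. Then for every $n$ and $\delta>0$ the tunable parameters can be chosen so that*

$$\|Ux_i^L-f_i(\xi)\|\le\delta\qquad\text{for all inputs }\xi\text{ and all positions }i\ge1.$$

*Conversely, there are absolute constants $c,C>0$ with the following property. Suppose the blocks are standard, $d\ge\max\{14,2p+2\}$, $\Omega$ is infinite, $S\ge Cd$ and $L\le cS$. Then some polynomial network of size at most $S$ and width at most $d/2-1$ cannot be approximated in this sense.*

A neuron of a full-width target has $\Theta(d)$ weights, and a block has $\Theta(d)$ biases. The theorem therefore exchanges weights for biases at a constant rate. To our knowledge it is the first universality theorem for bias-only tuning of transformers. Remarks 3.9–3.11 treat frozen readouts, ReLU targets and the role of normalization. Section 4 derives universal approximation and the memorization capacity.

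## 2 A Geometric Perspective on the Biases

The vector $\nu(y+b)$ is the direction in which $y$ is seen from the point $-b$, so a bias selects a viewpoint. From far away, all tokens fall in a tiny cap, where the feed-forward map is nearly linear. A close viewpoint then magnifies the cap again. Meanwhile, a large query bias sends all attention to the start token, which acts as an attention sink (Xiao et al., 2024). These choices reduce a block to a fixed linear map followed by a normalization.

The computing is then done by the curvature of the sphere. Ni et al. (2024) also use normalization as a nonlinearity, but between trainable linear maps. To see how it works without them, take orthonormal vectors $\omega,e_1,e_2$ and store two numbers at different scales:

$$x=\nu(\omega+\epsilon^2z_1e_1+\epsilon^3z_2e_2)=\omega+\epsilon^2z_1e_1+\epsilon^3z_2e_2+\epsilon^4z_1^2g+O(\epsilon^6),\qquad g=-\omega/2.$$

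Now look at this patch almost edge-on, along $c=e_1-\epsilon a_1e_2-\epsilon^2a_2g$. To leading order in each coefficient,

$$\nu(x-\omega+\epsilon c)\approx\nu\big(c+\epsilon^2(z_2+a_1z_1)e_2+\epsilon^3(a_2z_1+z_1^2)g\big).$$

The storage format is unchanged, and the contents have been updated with coefficients that we chose.

Accordingly, an **instruction** on $m$ registers is a map

$$z\mapsto\big(z_2+a_1z_1,\ \dots,\ z_m+a_{m-1}z_1,\ a_mz_1+\kappa z_1^2\big),\qquad a\in\mathbb R^m,\ \kappa\in\{0,1\}.\tag{2.1}$$

A **program** of length $T$ is a composition of $T$ instructions. The instruction with $a=(0,\dots,0,1)$ and $\kappa=0$ is a *rotation*, and $m$ rotations compose to the identity. Replacing some of them by $a=0$, $\kappa=1$ squares any chosen set of coordinates.

Linear maps are available too. The next lemma is a form of the companion matrix factorization of Ye (2017).

**Lemma 2.1.** *A dense set of linear maps of $\mathbb R^m$ are programs of length $m$.*

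*Proof.* Take $\kappa=0$ and undo the cyclic relabeling of the registers. The $j$th instruction becomes the matrix $T_j$ obtained from the identity by replacing column $j$ with an arbitrary vector $v_j$. Let $A$ have nonzero trailing principal minors. Suppose, by downward induction, that $T_m\cdots T_{j+1}$ has columns $e_1,\dots,e_j,Ae_{j+1},\dots,Ae_m$. This matrix is invertible, and $v_j=(T_m\cdots T_{j+1})^{-1}Ae_j$ continues the induction. At the end, $T_m\cdots T_1=A$. ∎

## 3 Proof of Theorem 1.1

Fix $n$ and $\Omega$, and write $\mathsf P_\omega=I-\omega\omega^\top$. A *token function* is a bounded function of the input and a position $i\ge1$. We suppress the position, so subscripts on token functions denote coordinates. An *array* $\mathbf x=(x_\circ,x)$ consists of a start-token vector, which may depend on the input, and a token function. *Constant* means independent of input and position. All limits and error terms are uniform over inputs and positions.

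Consider the arrays $x^\ell$ produced by parameters that keep every argument of $\nu$ bounded away from zero, and let $\mathcal X_\ell$ be their uniform closure. Call a bounded array $\mathbf y$ an **output of block $\ell$** if $\nu(\mathbf y+b)\in\mathcal X_\ell$ for every $b$ such that $\mathbf y+b$ is bounded away from zero. Outputs are closed under translations and uniform limits.

**Linearizing the feed-forward layers.**

Maranzatto et al. (2026) show in continuous time that a sufficiently strong shared control confines all tokens to a small cap, whatever the attention matrices. We use a one-step form of this confinement, together with the small-scale linearization used by Kidger and Lyons (2020).

Let $v$ be a unit vector in the neighborhood given by (A1), and set $B_\ell=DG_\ell(v)\mathsf P_v\Gamma_\ell$. This matrix has rank $d-1$, and $\Gamma_\ell^{-1}v$ spans its kernel.

**Lemma 3.1.** *For $\mathbf x\in\mathcal X_{\ell-1}$ and any query biases, $B_\ell\mathrm{Att}_\ell(\mathbf x)$ is an output of block $\ell$.*

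*Proof.* Let $B_\ell\mathrm{Att}_\ell(\mathbf x)+b$ be bounded away from zero. Take $b'_\ell=v/\eta$ and $b_\ell=-G_\ell(v)+\eta b$. As $\eta\downarrow0$, the argument of the outer normalization in (PN) is

$$\eta\big(B_\ell\mathrm{Att}_\ell(\mathbf x)+b+o(1)\big).$$

For small fixed $\eta$ the block is uniformly continuous near $\mathbf x$, so it maps $\mathbf x$ into $\mathcal X_\ell$. Now let $\eta\downarrow0$. ∎

Put $H_0=\mathbb R^d$, $H_\ell=\operatorname{im}B_\ell$ and $\mathbb S_\ell=\mathbb S^{d-1}\cap H_\ell$. Since $v$ ranges over an open subset of the sphere, we can fix the matrices $B_\ell$ one after another so that

* $\ker B_1\not\subset\operatorname{im}E$, and
* for $\ell\ge2$, $\ker B_\ell$ lies in neither $H_{\ell-1}$ nor $(I+V_\ell^*)H_{\ell-1}$.

For $\ell\ge2$, both $B_\ell$ and $B_\ell(I+V_\ell^*)$ then map $H_{\ell-1}$ isomorphically onto $H_\ell$.

**Silencing attention.**

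Say that $\sigma,\omega\in\mathbb S_{\ell-1}$ are *separated* if $K_h\sigma\ne K_h\omega$ for every head of block $\ell$.

**Lemma 3.2.** *Let $\sigma,\omega$ be separated, and let $\mathbf x\in\mathcal X_{\ell-1}$ have $x_\circ$ constant. If $x_\circ$ is close enough to $\sigma$ and $x$ is close enough to $\omega$, then $B_\ell\mathbf x$ is an output of block $\ell$.*

*Proof.* Take $q_h=\lambda K_h(\sigma-\omega)$. The logit of the start token exceeds every other logit by at least $\frac\lambda2\|K_h(\sigma-\omega)\|^2-O(1)$. Hence $\mathrm{Att}_\ell(\mathbf x)\to\mathbf x+\sum_hV_hx_\circ$ as $\lambda\to\infty$. The added vector is constant, so Lemma 3.1 gives the claim. ∎

We must keep the start token separated in every block, so we carry along an open set of possible locations for it. Let $\Sigma\subset\mathbb S_{\ell-1}$ be nonempty and open, let $\omega\in\mathbb S_{\ell-1}$, and let $A:H_{\ell-1}\to H_\ell$ be linear and onto. Define

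$$\mathrm{next}(\Sigma,\omega,A)=\big\{\nu(A(\sigma-\omega)):\ \sigma\in\Sigma\text{ separated from }\omega,\ A(\sigma-\omega)\ne0\big\}.$$

This set is again nonempty and open. Indeed, by (A2) no key matrix vanishes on $H_{\ell-1}$, so the separated points form a dense open subset of $\Sigma$. The map $\sigma\mapsto\nu(\sigma-\omega)$ is a homeomorphism from $\mathbb S_{\ell-1}\setminus\{\omega\}$ onto an open hemisphere. The positive multiples of the vectors $\sigma-\omega$ therefore form an open subset of $H_{\ell-1}$, and $A$ is an open map.

A token function $Y$ with values in $H_\ell$ is **held at depth $\ell$** if there is a nonempty open *sink set* $\Sigma\subset\mathbb S_\ell$ such that

$$\big(\sigma,\ \nu(c+\rho Y)\big)\in\mathcal X_\ell$$

whenever $\sigma\in\Sigma$, $c\in H_\ell$, $\rho>0$ and $c+\rho Y$ is bounded away from zero. This property is preserved by translations in $H_\ell$, and by uniform limits with a common sink set. The function $E\xi$ is held at depth $0$.

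To show that $Y$ is held with sink set $\Sigma'$, it suffices to find, for each $\sigma'\in\Sigma'$, a family of outputs with

$$y=\alpha+r\,(Y+o(1)),\qquad r\downarrow0,\qquad y_\circ-\alpha\to\text{a positive multiple of }\sigma'.\tag{3.1}$$

Here $\alpha$ is a constant vector that may vary along the family. The bias $-\alpha+rc/\rho$ then produces the required array in the limit.

**Lemma 3.3.** *If $Y$ is held at depth $\ell-1$ and $\omega\in\mathbb S_{\ell-1}$, then $B_\ell\mathsf P_\omega Y$ is held at depth $\ell$.*

*Proof.* We have $\nu(\omega+\rho Y)=\omega+\rho\mathsf P_\omega Y+O(\rho^2)$. As $\rho\downarrow0$, Lemma 3.2 gives (3.1) with $\alpha=B_\ell\omega$ and $\Sigma'=\mathrm{next}(\Sigma,\omega,B_\ell)$. ∎

We call this operation a *view along $\omega$*.

**Running a program.**

The next lemma is the core of the construction. It separates the registers by powers of a small parameter, as in approximate algebraic algorithms (Bini, 1980).

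**Lemma 3.4.** *Let $\ell\ge1$ and $2\le m\le d-2$, and let $M:\mathbb R^m\to H_\ell$ be linear and injective. Given $T$, put $\tau=T+2m+1$. There is an injective linear map $M':\mathbb R^m\to H_{\ell+\tau}$ with the following property. If $Mz$ is held at depth $\ell$, then $M'\Pi(z)$ is held at depth $\ell+\tau$ for every program $\Pi$ of length $T$, and for every locally uniform limit of such programs.*

*Proof.* **Frames.** A frame is a list $g=(g_1,\dots,g_{m+1})$ of independent vectors. For a frame in $H_{\ell+t-1}$, define

$$\psi(\theta)=B_{\ell+t}\,\nu\Big(g_1+\sum_{j=1}^m\theta_jg_{j+1}\Big),\qquad \Phi_t(g)=\big(\partial_1\psi(0),\dots,\partial_m\psi(0),\tfrac12\partial_1^2\psi(0)\big).$$

We claim that $\Phi_t(g)$ is a frame. Put $\omega=\nu(g_1)$. Before $B_{\ell+t}$ is applied, the first $m$ derivatives are $\mathsf P_\omega g_{j+1}/\|g_1\|$. These are independent and orthogonal to $\omega$. The second derivative has inner product $-\|\mathsf P_\omega g_2\|^2/\|g_1\|^2\neq0$ with $\omega$. All these vectors lie in $\operatorname{span}g$, on which $B_{\ell+t}$ is injective, and the claim follows.

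In particular, $\Phi_t(g)$ is a basis of $B_{\ell+t}\operatorname{span}g$, which contains every value of $\psi$. The map $\Phi_t$ is continuous.

Choose $\omega_0\in\mathbb S_\ell$ orthogonal to $\operatorname{im}M$. Set $F^0=(\omega_0,Me_1,\dots,Me_m)$, $F^t=\Phi_t(F^{t-1})$ and $\omega_t=\nu(F^t_1)$. Let the columns of $M'$ be the first $m$ vectors of $F^\tau$. Let $\Sigma_0$ be the sink set of $Mz$, and put $\Sigma_t=\mathrm{next}(\Sigma_{t-1},\omega_{t-1},B_{\ell+t})$.

None of these objects depends on $\Pi$, so the statement about limits follows from the statement about programs. Fix $\sigma_\tau\in\Sigma_\tau$, and trace it back through the definition of $\mathrm{next}$ to points $\sigma_t\in\Sigma_t$.

**Scales.** Add $m$ rotations before $\Pi$ and $m$ after it. The resulting $\tau-1$ instructions produce states $z^1=z,\dots,z^\tau=\Pi(z)$. Let $\kappa_t$ be the value of $\kappa$ in instruction $t$, and put $\kappa_\tau=0$. For $\epsilon\downarrow0$, set

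$$s_t=\epsilon^{\min\{\max\{t,m\},\,\tau\}},\qquad \rho_t=\epsilon^{\,m-t+(1-\kappa_t)/2}.$$

The sequence $s_t$ is nonincreasing. For $1\le t\le\tau$ we have $s_t\le\epsilon^t$ and $s_{t+m}\ge\epsilon^{t+m}$. If $\kappa_t=1$, then $m<t<\tau-m$, so $s_{t+j}=\epsilon^{t+j}$ for $0\le j\le m$. Therefore

$$\rho_ts_t^2=s_{t+m}\ \text{ if }\kappa_t=1,\qquad \rho_ts_t^2\le\epsilon^{1/2}s_{t+m}\ \text{ if }\kappa_t=0.\tag{3.2}$$

**Induction.** We show, for $t=1,\dots,\tau$ and small $\epsilon$, that $\mathcal X_{\ell+t-1}$ contains an array with constant $x_\circ\to\sigma_{t-1}$ and

$$x=\nu\Big(g_1+\sum_{j=1}^m\theta_jg_{j+1}\Big),\qquad\theta_j=\rho_ts_{t+j-1}\big(z_j^t+o(1)\big),\tag{3.3}$$

where $g=g(\epsilon)$ is a constant frame in $H_{\ell+t-1}$ tending to $F^{t-1}$. For $t=1$ this holds because $Mz$ is held and $s_1=\dots=s_m$.

Assume (3.3). Since $\|\theta\|=O(\rho_ts_t)=O(\epsilon^m)$, we have $x\to\omega_{t-1}$. By Lemma 3.2, the array $(y_\circ,y)=(B_{\ell+t}x_\circ,\psi(\theta))$ is an output. With $\alpha=\psi(0)$, the constant vector $y_\circ-\alpha$ tends to a positive multiple of $\sigma_t$.

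Write $\Phi_t(g)=(f_1,\dots,f_{m+1})$, which tends to $F^t$, and consider the Taylor remainder $\psi(\theta)-\alpha-\sum_{j\le m}\theta_jf_j$.

* If $\kappa_t=0$, it is $O(\rho_t^2s_t^2)$, which is $o(\rho_ts_{t+m})$ by (3.2).
* If $\kappa_t=1$, then $\theta_j=o(\rho_ts_t)$ for $j\ge2$. The remainder is $\theta_1^2f_{m+1}+o(\rho_t^2s_t^2)$, which by (3.2) equals $\rho_ts_{t+m}\big((z_1^t)^2f_{m+1}+o(1)\big)$.

In both cases the error lies in the span of the $f_j$. Their limit is a frame, so the coordinates of the error are also $o(\rho_ts_{t+m})$. Hence

$$y=\alpha+\rho_t\sum_{j=1}^{m+1}s_{t+j-1}u_jf_j,\qquad u=\big(z^t,\ \kappa_t(z_1^t)^2\big)+o(1).\tag{3.4}$$

Suppose $t<\tau$, and let $a$ be the coefficient vector of instruction $t$. Choose

$$c=f_1-\sum_{j=1}^ma_j\frac{s_{t+j}}{s_t}f_{j+1},\qquad b=-\alpha+\frac{\rho_t}{\rho_{t+1}}c.$$

If $t\ge m$, every ratio $s_{t+j}/s_t$ is at most $\epsilon$. If $t<m$, only $a_m$ is nonzero, and $s_{t+m}/s_t=\epsilon^t$. Thus $c\to F_1^t$. Substituting for $f_1$ in (3.4) gives

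$$\frac{\rho_{t+1}}{\rho_t}(y+b)=(1+\rho_{t+1}s_tu_1)\,c+\rho_{t+1}\sum_{j=1}^ms_{t+j}(u_{j+1}+a_ju_1)f_{j+1}.$$

Here $\rho_{t+1}s_t\le\epsilon^{m-1}\to0$, and $u_{j+1}+a_ju_1=z_j^{t+1}+o(1)$ by (2.1). Also $\rho_t/\rho_{t+1}\le\epsilon^{1/2}$, so $\nu(y_\circ+b)\to\sigma_t$. Normalizing gives (3.3) for $t+1$, with frame $(c,f_2,\dots,f_{m+1})$.

At $t=\tau$, all the scales in (3.4) coincide, and $y=\alpha+\epsilon^{m+1/2}(M'\Pi(z)+o(1))$. This is (3.1). ∎

**Lemma 3.5.** *Let $\ell,m,M$ be as in Lemma 3.4, with $Mz$ held at depth $\ell$. Then $A(z)$ is held at depth $\ell+5m+1$ for every affine map $A:\mathbb R^m\to H_{\ell+5m+1}$.*

*Proof.* We first show that $2m$ views can carry any $m$-dimensional subspace isomorphically onto any other. Identify the spaces $H_j$, $j\ge1$, through the maps $B_j$. Each view is then an orthogonal projection for the inner product of its own depth.

Suppose $W$ and $W'$ have dimension $m$ and meet in dimension $m-1$. The $m$-dimensional subspaces between $W\cap W'$ and $W+W'$ correspond to lines in a plane. A view along the normal to one line maps any other line onto it, unless the two are perpendicular. Going through an intermediate line, with at most two choices excluded, two views therefore carry $W$ onto $W'$. Any two $m$-dimensional subspaces are joined by at most $m$ such exchanges. Spare views can be taken orthogonal to the current subspace.

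Now apply Lemma 3.4 with $T=m$. Then move $\operatorname{im}M'$ onto an $m$-dimensional subspace containing the range of the linear part $A_0$ of $A$. We hold $M''\Pi(z)$, where $M''$ is an isomorphism onto that subspace and does not depend on $\Pi$. By Lemma 2.1 we may take $\Pi=(M'')^{-1}A_0$. A translation supplies the constant term. ∎

**Averaging over the context.**

Write $\bar z$ for the mean of a token function $z$ over the visible input positions.

**Lemma 3.6.** *Let $\ell\ge2$ and $1\le w\le d/2-1$. There is a linear map $R:\mathbb R^w\to H_{\ell-1}$ with the following property. If $Rz$ is held at depth $\ell-1$, then $(z,\bar z_1)$ is a linear function of some $Y$ that is held at depth $\ell$ and takes values in a subspace of dimension at most $2w$.*

*Proof.* Write $B=B_\ell$ and $V=V_\ell^*$. By (A3), the space $BVH_{\ell-1}$ has dimension between $1$ and $d/2$. Since $w+d/2\le d-1$, a generic $w$-dimensional subspace $W\subset H_{\ell-1}$ satisfies

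$$BW\cap BVH_{\ell-1}=0,\qquad BVW\ne0.$$

Choose a linear functional $\phi$ that is nonzero on $BVW$, and an isomorphism $R:\mathbb R^w\to W$ with $\phi(BVRz)=z_1$. Then

$$Y=BRz+BVR\bar z\in BW\oplus BVW$$

determines $(z,\bar z_1)$ linearly. It remains to show that $Y$ is held.

Take $\omega\in\mathbb S_{\ell-1}$ orthogonal to $W$, and take $\sigma$ in the sink set $\Sigma$ of $Rz$, separated from $\omega$. Use the array with

$$x_\circ=\sigma,\qquad x=\nu(\omega+\rho Rz)=\omega+\rho Rz+O(\rho^2).$$

Set $q_h=\pm\rho^{-1/2}K_h(\sigma-\omega)$, with the minus sign only for the head $h^*$ carrying $V$, and let $\rho\downarrow0$.

In every head, the logit gap between the start token and the input tokens has order $\rho^{-1/2}$. The heads $h\neq h^*$ therefore put weight $1-o(\rho)$ on the start token. Head $h^*$ puts weight $o(\rho)$ on it whenever an input token is visible. Its logits on the input tokens differ by $O(\rho^{1/2})$, so its weights on them are uniform up to factors $1+O(\rho^{1/2})$. Lemma 3.1 gives an output with

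$$y=\alpha+\rho\,(Y+o(1)),\qquad\alpha=B\Big(\omega+V\omega+\sum_{h\ne h^*}V_h\sigma\Big).$$

Moreover $y_\circ-\alpha\to A(\sigma-\omega)$, where $A=B$ without a mask and $A=B(I+V)$ with the causal mask. Both map $H_{\ell-1}$ onto $H_\ell$, so (3.1) holds with $\Sigma'=\mathrm{next}(\Sigma,\omega,A)$. ∎

**Simulating the target.**

We show by induction that the state after target layer $j$ is a linear function of a held function with values in a subspace of dimension at most $2w_j$. For $j=0$, a view along $\ker B_1$ shows that $B_1E\xi$ is held at depth $1$, and $B_1E$ is injective.

For layer $j\geq1$, let $z\in\mathbb R^{w_j}$ be the result of its affine map. Lemma 3.5 with $m=2w_{j-1}\le d-2$ lets us hold any linear image of $z$ after $10w_{j-1}+1$ blocks.

* For an averaging layer, hold $Rz$ and apply Lemma 3.6, which takes one block.
* For a squaring layer, hold $M(z,0)$ for some injective $M$ on $\mathbb R^{w_j+1}$. Apply Lemma 3.4 with $m=T=w_j+1$, which takes $3w_j+4$ blocks.

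The number of blocks used is at most

$$1+\sum_{j=1}^D(10w_{j-1}+3w_j+5)\le13S+5(D+1)\le18S.$$

Spend the remaining blocks on views orthogonal to the current subspace. At depth $L$ we then hold a function $Y$ with $f=\Lambda Y+\beta$, for a matrix $\Lambda$ and a vector $\beta$. Choose $\omega\in\mathbb S_L$ orthogonal to the values of $Y$, and let $U=\rho^{-1}\Lambda\mathsf P_\omega+\beta\omega^\top$. Then

$$U\,\nu(\omega+\rho Y)=\frac{f}{\sqrt{1+\rho^2\|Y\|^2}}.$$

Fix $\rho$ so that this is within $\delta/2$ of $f$. By the definition of $\mathcal X_L$, some actual choice of parameters adds an error of at most $\delta/2$. This proves the first part of the theorem.

**Necessity of linear depth.**

We first show that small polynomial networks fit many labels, using the evaluation scheme of Paterson and Stockmeyer (1973).

**Lemma 3.7.** *Let $d\ge14$ and let $P$ be a univariate polynomial of degree less than $N$. Then $t\mapsto(t,P(t))$ is a polynomial network of width at most $d/2-1$ and size $O(d+N/d)$.*

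*Proof.* Since $4uv=(u+v)^2-(u-v)^2$, a product of two affine forms costs two neurons. Let $r$ be the largest power of two with $4r+2\le d/2-1$, so that $r=\Theta(d)$.

Compute $(t,t^r)$ by repeated squaring. From the powers $t,\dots,t^j$ and $t^r,\dots,t^{rj}$, one layer of width $6j$ doubles $j$. We therefore reach $j=r$ with total size $O(r)$. While keeping these $2r$ powers, a layer of width $4r+2$ can update an accumulator $A$ by

$$A\leftarrow A\,t^{r^2}+\sum_{i=0}^{r-1}t^{ri}\sum_{j=0}^{r-1}c_{ij}t^j,$$

with arbitrary coefficients $c_{ij}$. Horner's rule needs $\lceil N/r^2\rceil$ such layers. ∎

**Lemma 3.8.** *Fix standard blocks, $k=1$, and $N$ inputs with marked positions. Let $\mathcal A\subset\mathbb R^N$ be the set of attainable prediction vectors. If $N>4d(L+1)$, then $\overline{\mathcal A}$ is Lebesgue null. If $\mathcal A$ is dense, then its complement is null.*

*Proof.* The real field with the exponential and error functions is o-minimal (Speissegger, 1999), and the model is definable in it. We use three facts about definable sets (van den Dries, 1998, Chapters 3–4):

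* definable maps do not increase dimension;
* a nonempty set $\mathcal A$ satisfies $\dim(\overline{\mathcal A}\setminus\mathcal A)<\dim\mathcal A$;
* a subset of $\mathbb R^N$ of dimension below $N$ is null.

There are at most $4d(L+1)$ tunable scalars, so both claims follow. ∎

For the converse it suffices to consider one output coordinate. Take $N$ distinct points of $\Omega$ as inputs of length one, and a linear functional that is injective on them. By Lagrange interpolation and Lemma 3.7, every label vector is realized by a target of size $O(d+N/d)$. For $S\ge Cd$, we can thus take $N=\Omega(dS)$ with targets of size at most $S$. If all of them can be approximated, Lemma 3.8 forces $4d(L+1)\ge N$. This fails for $L\le cS$ when $c$ is small enough and $C$ is large enough. ∎

**Remark 3.9.** The readout can be frozen up to a scalar. Suppose $k\le d-2$ and a given matrix $U_0$ satisfies $U_0H_L=\mathbb R^k$, as almost every $U_0$ does. With $10w_D+1$ further blocks, Lemma 3.5 lets us hold a function $Y$ at depth $L$ with $U_0Y=f$. For $\omega\in\mathbb S_L\cap\ker U_0$, we then have $\rho^{-1}U_0\,\nu(\omega+\rho Y)\to f$.

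**Remark 3.10.** ReLU targets cost a logarithmic factor. Starting from $s=u\in[-1,1]$, iterate $s\leftarrow s(3-s^2)/2$. While $|s|\le1/2$, it grows by a factor of at least $11/8$. Afterwards each step multiplies $1-|s|$ by at most $3/4$. So $us$ is within $\eta$ of $|u|$ after $O(\log(1/\eta))$ steps. A ReLU network of size $S$, with width at most a small constant times $d$, therefore needs $O(S\log(C_f/\delta))$ blocks. Here $C_f$ depends only on the target and $\Omega$.

**Remark 3.11.** Normalization is essential. Remove it, take $\Gamma_\ell$ and $G_\ell$ to be the identity, and let all query, key and value matrices vanish on $\operatorname{im}E$. This is compatible with (A1)–(A3), yet every prediction is affine in $\xi_i$. In the other direction, (A3) was needed only for averaging. Compositions of the weight-free maps $x\mapsto\nu(x+b)$, followed by a linear readout, therefore simulate every target without averaging layers.

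## 4 Consequences for Approximation and Memorization

Throughout this section the weights satisfy (A1)–(A3). Let $\mu_i$ be the empirical distribution of the input tokens visible from position $i$, and call $(\xi_i,\mu_i)$ the *context* of that position. Absolute positional encodings can be included in the tokens.

### 4.1 Universal Approximation

**Corollary 4.1.** *Let $\Omega$ be compact, let $F:\Omega\times\mathcal P(\Omega)\to\mathbb R^k$ be continuous for the weak topology, and let $\delta>0$. There is an $L_0$, depending only on $F$ and $\delta$, such that the following holds. For every $n$, any frozen transformer with $d\ge2(p+k)+8$ and $L\ge L_0$ can be tuned so that $\|Ux_i^L-F(\xi_i,\mu_i)\|\le\delta$ for all inputs and positions.*

*Proof.* As in Furuya et al. (2025), we apply the Stone–Weierstrass theorem on $\Omega\times\mathcal P(\Omega)$. The coordinates of $\xi$ and the moments of $\mu$ separate points, so $F$ is within $\delta/2$ of a polynomial in finitely many of them.

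A polynomial network evaluates this polynomial one term at a time. It keeps the $p$ inputs, $k$ accumulators, a running product and a current monomial. One further coordinate allows multiplication, and an averaging layer turns the monomial into a moment. The width is $p+k+3$, and the size depends only on $F$ and $\delta$. Apply Theorem 1.1. ∎

### 4.2 Memorization Capacity

We now take $p=d$, $E=I$ and $k=1$. The tokens may then be arbitrary embedding vectors from a vocabulary of any size.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds for $d\ge14$. Fix $N$ inputs of length at most $n$, with marked positions whose contexts are distinct.*

1. *If $L\ge C\big(d+(N+n)/d\big)$, every label vector in $\mathbb R^N$ can be fitted to any accuracy. For standard blocks, almost every label vector can be fitted exactly.*
2. *If the blocks are standard and $L+1<N/(4d)$, the label vectors that can be fitted to any accuracy form a null set.*

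*Proof.* Let $\Omega$ be the finite set of tokens that occur. In place of the condition $\ker B_1\not\subset\operatorname{im}E$, require that $\ker B_1$ contain no difference of two distinct tokens. Then $B_1\xi$ is held at depth $1$ and is injective on $\Omega$.

Take $d-2$ further views, each along a direction in the current subspace that is parallel to no difference of two current values. Each view lowers the dimension by one and preserves injectivity. At depth $d-1$ we hold a fixed nonzero vector times a scalar $t(\xi_i)$, where $t$ is injective on $\Omega$. From here the induction of Section 3 simulates any polynomial network of width at most $d/2-1$ with input $t$.

For a polynomial $P$ of degree less than $2n$, assign to each context the number

$$\gamma=t(\xi_i)+\int P\circ t\,d\mu_i.$$

For two distinct contexts, the difference of these numbers is a nonzero affine function of the coefficients of $P$. If the measures agree, it is a nonzero constant. Otherwise their difference is a nonzero signed measure on at most $2n$ points, which cannot annihilate every such $P$. A generic $P$ therefore gives $N$ distinct values of $\gamma$.

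A polynomial of degree less than $N$ maps these values to the labels. Two applications of Lemma 3.7 and one averaging layer give a target of size $O(d+(N+n)/d)$. This proves approximate fitting. The remaining statements follow from Lemma 3.8. ∎

Once $L$ exceeds a constant multiple of $d+n/d$, the capacity is thus $\Theta(dL)$ labels, which is the order of the number of biases.

**Limitations.** These results concern representation and do not show that gradient descent finds the biases. The construction stores information at very small scales, so it needs high numerical precision. A stabilizing constant in the denominator of $\nu$ is allowed only if it is small enough for the chosen parameters. The depth is independent of $n$ and $\delta$ in Theorem 1.1, but the biases are not. Finally, we tune the start token and the embedding shift $b_0$, which are $O(d)$ numbers that BitFit leaves fixed.

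## 5 Conclusion

Under three rank conditions, the biases of a frozen post-norm transformer can program it at a cost of a constant number of blocks per neuron. This gives universal approximation and a memorization capacity proportional to the number of biases. Two questions remain open. The first is how much of this capacity survives at fixed numerical precision. The second is which frozen weights allow a similar theorem for pre-norm models, where the residual stream is never rescaled.
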